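# Quadratic Convergence from the Standard Starting Point and Iteration Count of Newton's Method for the Nearest Correlation Matrix with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Sun proved that Newton's method for the dual of the nearest correlation matrix problem converges quadratically from points sufficiently near the solution. In computations it is started far from the solution and still needs only a few unit steps. We explain this behaviour for Gaussian data. Let the entries above the diagonal of a symmetric $n\times n$ matrix be independent normal variables with variance $\sigma^2$, where $n^{-1/2}\le\sigma\le\sigma_0$, and let the off-diagonal part of its mean have spectral norm at most $\sigma n^{1/6}$. Run the method from the standard starting point, with exact linear solves and no line search. With probability $1-O(1/n)$ it converges quadratically, and it first meets a fixed tolerance in $(0,1]$ after $\frac25\log_{5/3}(\sigma\sqrt n)+\log_2\log n+O(1)$ steps. This is both an upper and a lower bound. Some restriction on the data is necessary, since the iteration cycles on an open set of $3\times3$ matrices. For arbitrary data we give an explicit radius and constant for the local quadratic convergence.

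**AMS subject classifications.** 49M15, 60B20, 65Y20, 90C25

## 1 Introduction

Let $G$ be a real symmetric $n\times n$ matrix. Its nearest correlation matrix, in the sense of Higham [13], is the solution of

$$\min\ \tfrac12\|G-X\|_F^2\quad\text{s.t.}\quad \operatorname{diag}X=b,\quad X\succeq0, \tag{1}$$

where $b=e$ is the all-ones vector. Write $X_+$ for the positive semidefinite part of $X$, and put $C(y)=G+\operatorname{Diag}y$. The dual of (1), studied by Malick [14], is to minimize $\theta(y)=\frac12\|C(y)_+\|_F^2-b^Ty$. Its optimality condition is

$$F(y):=\operatorname{diag}C(y)_+=b, \tag{2}$$

and a solution $y^*$ gives the solution $C(y^*)_+$ of (1). Qi and Sun [17] applied to (2) the semismooth Newton method

$$y^{k+1}=y^k-V_k^{-1}(F(y^k)-b),\qquad V_k\in\partial F(y^k). \tag{3}$$

Their main theorem says that (3) converges quadratically if $y^0$ is close enough to $y^*$. For other starting points they added a line search and a safeguard direction. Neither result bounds the number of steps.

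Their experiments show much more. From the standard starting point $y^0=e-\operatorname{diag}G$, every random test problem in [17] was solved in fewer than ten steps, and no step was shortened. Armijo, Bello-Cruz and Haeser [3] also report that turning off the line search has little effect.

Later work has gone in other directions. Borsdorf and Higham [6] improved the linear algebra and the reliability of the method. Feng, Ding and Li [11] weakened the regularity needed for local quadratic convergence in semidefinite programming. Global rates are known for a regularized semismooth Newton method [2], and an $O(\sqrt n\log(1/\mathrm{tol}))$ iteration bound is known for a path-following smoothing Newton method in conic programming [9]. Both methods differ from (3). For unit steps, global convergence is proved in [3] under norm conditions which the optimality system of (1) does not satisfy. Hansen [12] studies (1) with random data, but his results concern the solution and not its computation. We know of no earlier iteration bound for (3) on random data.

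In this paper we remove the closeness assumption for Gaussian data and determine the number of steps. Let $G$ be a deterministic matrix plus symmetric Gaussian noise with entrywise standard deviation $\sigma\in[n^{-1/2},\sigma_0]$. Suppose that the off-diagonal part of the deterministic matrix has spectral norm at most $\sigma n^{1/6}$. Put

$$k_*=\tfrac25\log_{5/3}(\sigma\sqrt n)+\log_2\log n . \tag{4}$$

We show that, with probability $1-O(1/n)$, iteration (3) from the standard starting point has residual larger than $1$ up to step $k_*-O(1)$. After $k_*+O(1)+j$ steps its error is at most $n^{-2^j}$, for every $j\ge0$. We also show that convergence from this point fails for some $G$.

The proof compares (3) with Newton's method for one scalar equation, a continuous version of Michelot's algorithm [16]. The comparison works because a traceless matrix placed between two resolvents of a random matrix is unusually small. This effect is known from the work of Cipolloni, Erdős and Schröder [7] on eigenstate thermalization. Since the iterates depend on $G$, we need it for all diagonal matrices at once. We obtain this by union bounds over sparse vectors, a technique familiar from restricted isometry estimates such as [1].

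Section 2 collects the results that we quote. Section 3 treats arbitrary data: it makes the theorem of Qi and Sun quantitative and constructs the cycle. Section 4 proves the main result, Theorem 4.11. Section 5 deals with the line search and the published experiments, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $\circ$ for the Hadamard product, and $|A|=(A^*A)^{1/2}$. For a vector $x$ we put $\bar x=e^Tx/n$ and $\|x\|_r=\|x\|/\sqrt n$. Finally, $J=I-ee^T/n$.

## 2 Preliminaries

Let $C$ be symmetric and nonsingular, with orthonormal eigenvectors $x_i$ and eigenvalues $c_i$. By Löwner's formula, $X\mapsto X_+$ has at $C$ the derivative $\Omega_C$ given by

$$x_i^T\Omega_C(D)x_j=\tau_{ij}\,x_i^TDx_j,\qquad \tau_{ij}=\frac{(c_i)_++(c_j)_+}{|c_i|+|c_j|}. \tag{5}$$

Here $\tau_{ij}$ is the divided difference of $t_+$ at $c_i,c_j$. In particular $\Omega_C(C)=C_+$, and $\Omega_C(I)$ is the projector onto the positive eigenspace.

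The map $F$ is 1-Lipschitz, and it is differentiable at $y$ exactly when $C(y)$ is nonsingular [17, Lemma 3.4]. So Clarke's generalized Jacobian $\partial F(y)$ is the convex hull of the limits of the maps $w\mapsto\operatorname{diag}\Omega_{C(y')}(\operatorname{Diag}w)$, as $y'\to y$ with $C(y')$ nonsingular. Its elements are symmetric. The mean value theorem [8, Prop. 2.6.5] gives

$$F(y')-F(y)=\hat V(y'-y)\quad\text{for some }\hat V\in\operatorname{co}\partial F([y,y']). \tag{6}$$

**Theorem 2.1** [17, Cor. 3.8] *For $b>0$, equation (2) has a unique solution $y^*$, and $y^*$ is a locally Lipschitz function of $(G,b)$.*

A GOE matrix $W$ is symmetric, with independent centred normal entries on and above the diagonal, of variance $2/n$ on it and $1/n$ above it. We may write $W=U\Lambda U^T$ with $U$ Haar distributed on $SO(n)$ and independent of the diagonal matrix $\Lambda$. Let $\rho$ be the semicircle law, with density $\sqrt{4-\lambda^2}/(2\pi)$ on $[-2,2]$. Its transform $m(z)=\int(\lambda-z)^{-1}d\rho$ satisfies $|m|\le1$ and

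$$-m(z)^2=1+zm(z)=\int\frac{\lambda\,d\rho}{\lambda-z}. \tag{7}$$

The next statement is the rigidity theorem of Erdős, Yau and Yin [10]; see [4, Thms. 2.8 and 2.9].

**Lemma 2.2** *There is a sequence $\varphi=n^{o(1)}$, $\varphi\ge\log n$, such that for large $n$ the following holds with probability at least $1-n^{-2}$. We have $\|W\|\le2+\varphi n^{-2/3}$, and the fraction of eigenvalues of $W$ in any interval differs from its $\rho$-measure by at most $\varphi/n$.*

On this event, $|n^{-1}\operatorname{tr}g(W)-\int g\,d\rho|$ is at most $\varphi/n$ times the total variation of $g$ on $[-3,2+\varphi n^{-2/3}]$.

**Lemma 2.3** [15, Thm. 5.17] *Let $n\ge3$, and let $\Psi:SO(n)\to\mathbb R$ be $L$-Lipschitz in the Frobenius norm. Then $\mathbb P(|\Psi(U)-\mathbb E\Psi|>tL/\sqrt n)\le2\exp(-ct^2)$, with an absolute constant $c>0$.*

## 3 Newton's method

In this section $G$ and $b>0$ are arbitrary. Let $\gamma$ be the smallest modulus of a nonzero eigenvalue of $C(y^*)$, and let $\kappa=\|C(y^*)\|/\min_ib_i\ge1$. The two lemmas below are quantitative forms of [17, Prop. 3.6] and of the strong semismoothness proved in [18]. In both it suffices to treat nonsingular $C=C(y)$ and then take limits and convex combinations.

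**Lemma 3.1** *Every $V\in\partial F(y)$ satisfies $\|C(y)\|\,V\succeq\operatorname{Diag}F(y)$.*

*Proof.* Let $H=\operatorname{Diag}h$. By (5),

$$\|C\|\,h^TVh\ge\sum_{i,j}\tfrac12\big((c_i)_++(c_j)_+\big)(x_i^THx_j)^2=\operatorname{tr}(HC_+H)=\sum_iF_i(y)h_i^2.\qquad\square$$

**Lemma 3.2** *Every $V\in\partial F(y)$ satisfies $\|F(y)-b-V(y-y^*)\|\le(4/\gamma)\|y-y^*\|^2$.*

*Proof.* Put $A=C(y^*)$, $H=C-A$ and $M_{ij}=x_i^T(A_+-C_++\Omega_C(H))x_j$. It is enough to show $|M_{ij}|\le(4/\gamma)\|Hx_i\|\|Hx_j\|$, since then $\|M\|_F\le(4/\gamma)\|H\|_F^2$.

Suppose first that $\max(|c_i|,|c_j|)\ge\gamma/2$. Let $l$ be the affine interpolant of $t_+$ at $c_i,c_j$, or the tangent if $c_i=c_j$. Then $M_{ij}=x_i^T(A_+-l(A))x_j$. Also $t_+-l(t)=g(t)(t-c_i)(t-c_j)$, where $g(t)$ is the second divided difference at $c_i,t,c_j$. Hence $M_{ij}=(Hx_i)^Tg(A)Hx_j$. Now $g(t)$ vanishes unless the three nodes include both signs, and then they span an interval of length at least $\gamma/2$. So $|g|\le2/\gamma$, and the bound follows.

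Otherwise let $(a_k,w_k)$ be orthonormal eigenpairs of $A$. For $a_k\neq0$, the identity $(c_i-a_k)w_k^Tx_i=w_k^THx_i$ gives $|w_k^Tx_i|\le2|w_k^THx_i|/|a_k|$, and likewise for $j$. Since $M_{ij}=x_i^T(A_+-\tau_{ij}A)x_j$ and $|(a_k)_+-\tau_{ij}a_k|\le|a_k|$, the Cauchy–Schwarz inequality gives the bound. $\square$

**Proposition 3.3** *If $\|y^0-y^*\|<\gamma/(12\kappa)$, then (3) is well defined, converges to $y^*$, and satisfies*

$$\|y^{k+1}-y^*\|\le\frac{12\kappa}{\gamma}\|y^k-y^*\|^2 .$$

*Proof.* The radius is at most $\frac1{12}\min_i b_i$. In this ball $F_j(y)\ge\frac12\min_ib_i$ and $\|C(y)\|\le\frac32\|C(y^*)\|$. So $\|V^{-1}\|\le3\kappa$ by Lemma 3.1. Apply Lemma 3.2 and induction. $\square$

Semismooth Newton methods are known to cycle on some complementarity problems [5]. This also happens for (1), even from the standard starting point.

**Proposition 3.4** *Let $n=3$ and $b=e$. For a nonempty open set of matrices $G$, iteration (3) from $y^0=e-\operatorname{diag}G$ is well defined and has period four.*

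*Proof.* Take $G_{ii}=1$, $G_{12}=2M^3$ and $G_{13}=G_{23}=M^2/\sqrt2$, and let $M\to\infty$. If $y_1=y_2$, then in the basis $(e_1+e_2)/\sqrt2$, $e_3$, $(e_1-e_2)/\sqrt2$,

$$C(y)=\begin{pmatrix}t+s&M^2\\M^2&t-s\end{pmatrix}\oplus(t+s-4M^3),$$

where $(t,s)$ is an affine function of $y$. Put $r=\sqrt{s^2+M^4}$, $c=s/r$ and $\lambda=t+r$.

Call $y$ regular if $t-r<0<\lambda$ and $t+s<4M^3$. At such a point $F_1=F_2=\lambda(1+c)/4>0$ and $F_3=\lambda(1-c)/2>0$. So $F'(y)$ is invertible by Lemma 3.1, and by symmetry the step preserves $y_1=y_2$. It is the Newton step for the system $\lambda=3$, $\lambda c=1$, namely

$$s'=s+\frac{(1-3c)r^3}{M^4\lambda},\qquad t'=3-r-c(s'-s)=3-\frac{M^4}{r}-cs'.$$

The initial point $s_0=M^3$, $t_0=M^3+1$ is regular, with $\lambda_0\sim2M^3$. The first step gives $s_1-s_0\sim-M^2$ and

$$\lambda_1-3=r_1-r_0-c_0(s_1-s_0)=O(1/M).$$

Thus $y^1$ is regular, and $1-c_1\sim1/(2M^2)$.

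The second step gives $s_2\sim-\frac23M^5$, $t_2+s_2\sim-\frac13M^3$ and $\lambda_2\sim2|s_2|$. Thus $y^2$ is regular, and $1+c_2\sim M^4/(2s_2^2)$.

The third step gives $s_3\sim2s_2^2/M^4\sim\frac89M^6$ and

$$t_3-r_3=3-M^4/r_2-(1+c_2)s_3-(r_3-s_3)\to2.$$

Hence $C(y^3)\succ0$ for large $M$. Therefore $V_3=I$ and $y^4=e-\operatorname{diag}G=y^0$.

All the matrices $C(y^k)$ and $V_k$ are nonsingular. So the iterates depend continuously on $G$, and $C(y^3)\succ0$ persists under small perturbations. $\square$

## 4 Gaussian data

### 4.1 The model and its scaling

**Assumption 4.1** *A constant $\sigma_0$ is fixed, $n^{-1/2}\le\sigma\le\sigma_0$, and $b=e$. For $i<j$ we have $G_{ij}=(G_0)_{ij}+\sigma Z_{ij}$, where the $Z_{ij}$ are independent standard normal variables. The matrix $G_0$ is deterministic and symmetric, has zero diagonal, and satisfies $\|G_0\|\le\sigma n^{1/6}$. The diagonal of $G$ is arbitrary. The starting point is $y^0=\xi e-\operatorname{diag}G$ with $1\le\xi\le\sigma\sqrt n$.*

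The two starting points used in [17] have $\xi=1$ and $\xi=2$.

Put $\beta=1/(\sigma\sqrt n)$. Iteration (3) commutes with translations of $y$ and with a common positive scaling of $G$, $y$ and $b$. Until Theorem 4.11 we may therefore take

$$G=W+B,\qquad b=\beta e,\qquad y^0=\xi\beta e-\operatorname{diag}W,$$

where $W$ is a GOE matrix and $B=\beta G_0$. Thus $\|B\|\le n^{-1/3}$.

Below, $n$ is large. The positive constants $c,K$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\sigma_0$ and may change from line to line. We write $X\lesssim Y$ for $X\le\varphi^KY$, using the Löwner order for matrices. We write $\tilde O(Y)$ for a number of modulus $\lesssim Y$.

For $0<\eta\le7/2$ put $a=2-\eta$, and define the following functions of $\eta$:

$$f=\int(\lambda-a)_+d\rho,\quad p=\int_{\lambda>a}d\rho,\quad v=\int\lambda(\lambda-a)_+d\rho,\quad q=\int_{\lambda>a}\lambda\,d\rho .$$

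Then $f'=p$, $p'=\sqrt{\eta(4-\eta)}/(2\pi)$ and $v'=q=(\eta(4-\eta))^{3/2}/(6\pi)$. Integration gives

$$f\asymp v\asymp\eta p\asymp\eta q\asymp\eta^{5/2},\qquad \frac fp=\frac25\eta\,(1+O(\eta)),\qquad\frac{fq}{pv}\le1+K\eta. \tag{8}$$

Define $\eta_*$ by $f(\eta_*)=\beta$. Since $f(2+\beta)-\beta=\int(-\lambda-\beta)_+d\rho\ge c$, we have $\eta_*\le2+\beta-c$. Also $\eta_*\asymp\beta^{2/5}$. Let $\mathcal I=(c_0n^{-1/5},7/2)$, with the constant $c_0$ so small that $\eta_*/4\in\mathcal I$.

We fix three small parameters:

$$\varepsilon=n^{-1/3},\qquad\zeta=n^{-7/60},\qquad\delta=n^{-1/60}.$$

For $\eta\in\mathcal I$ they satisfy

$$\zeta\lesssim\delta\eta^{1/2},\qquad\varepsilon\lesssim\delta\zeta\eta,\qquad\varepsilon\lesssim\delta^2\eta^{3/2},\qquad n^{-1/2}\lesssim\delta\varepsilon\eta^{3/4}. \tag{9}$$

Vectors are measured in the norm

$$N(x)=\max\{|\bar x|,\ \|Jx\|_r/\varepsilon,\ \|Jx\|_\infty/\zeta\},$$

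and $\tilde O_N(Y)$ denotes a vector with $N\lesssim Y$. To prove $N(x)\lesssim Y$, it suffices to show $\|Jx\|_r\lesssim\varepsilon Y$ and $\|x\|_\infty\lesssim\zeta Y$. The perturbations of $W$ that we allow form the set

$$\mathcal D=\{\operatorname{Diag}w+tB:\ w\perp e,\ N(w)\le2,\ |t|\le2\}.$$

### 4.2 Resolvent estimates

**Lemma 4.2** *Let $\Lambda$ be a fixed complex diagonal matrix and $A=U\Lambda U^T$, with $U$ Haar distributed. Put $\bar A=n^{-1}\operatorname{tr}\Lambda$, $\alpha=\|\Lambda\|_F/n$ and $L=\|\Lambda\|$. With probability at least $1-\exp(-c\log^2n)$, the following hold for all $i\ne j$ and all real $w\perp e$, where $D_w=\operatorname{Diag}w$.*

(i) *$|A_{ii}-\bar A|+|A_{ij}|\lesssim\alpha$ and $\|Ae_i\|\lesssim\sqrt n\,\alpha$.*

(ii) *$\|J\operatorname{diag}(AD_wA)-\bar A^2w\|\lesssim\alpha L\|w\|$ and $|(ABA)_{ii}|\lesssim\alpha L\varepsilon$.*

*If $\Lambda\succeq0$, then also:*

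(iii) *$\|A^{1/2}D_wA^{1/2}\|_F\lesssim(\bar A+L/\sqrt n)\|w\|$ and $\|A^{1/2}BA^{1/2}\|_F\lesssim(\bar A+L/\sqrt n)\sqrt n\,\varepsilon$.*

(iv) *$A_{ii}\lesssim\bar A$ and $\|A^{1/2}|D_w|A^{1/2}\|\lesssim\bar A\|w\|_\infty+L\|w\|_r$.*

*Proof.* Put $\ell=\log n$. Call the elements of $\{0,\pm1\}^n$ sign vectors. At most $(3n)^j$ of them have support of size at most $j$. Every real vector can be written as

$$w=\sum_jt_js^j,\qquad t_j\ge0,\qquad\sum_jt_j\|s^j\|\le(1+\ell)^{1/2}\|w\|, \tag{10}$$

where $s^j$ carries the signs of the $j$ entries of largest modulus. The inequality follows from summation by parts and Cauchy–Schwarz.

(i) For a fixed unit vector $x$, the variable $x^TAx-\bar A$ has the law of $\sum_j(\Lambda_{jj}-\bar A)(g_j^2-1)/\|g\|^2$, with $g$ standard normal. Bernstein's inequality and polarization give the first claim. The set $\mathcal U=\{\max|U_{ij}|\le\ell/\sqrt n\}$ has probability at least $1-\exp(-c\ell^2)$. On it, $\|Ae_i\|\le\ell\sqrt n\,\alpha$, and $A_{ii}\le\ell^2\bar A$ if $\Lambda\succeq0$.

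(ii) Fix a sign vector $s$ and a symmetric $D$, and let $\Psi(U)=\operatorname{tr}(D_sADA)$. The map $U\mapsto A$ is $2L$-Lipschitz, and $\|AD_s\|_F\le\ell\sqrt n\,\alpha\|s\|$ on $\mathcal U$. So $\Psi$ is $4\ell\sqrt n\,\alpha L\|s\|\|D\|$-Lipschitz on $\mathcal U$.

Extend its real and imaginary parts from $\mathcal U$ to $SO(n)$ without increasing the Lipschitz constant or the supremum. Since $|\Psi|\le n\alpha L\|s\|\|D\|$ everywhere, the mean changes by $o(\alpha L\|s\|\|D\|)$. Lemma 2.3 gives, for $t\ge1$,

$$\mathbb P\big(U\in\mathcal U,\ |\Psi-\mathbb E\Psi|>Kt\ell\alpha L\|s\|\|D\|\big)\le4\exp(-ct^2).$$

Take $D=D_{s'}$ for a sign vector with $\|s'\|\ge\|s\|$, and take $t=\ell\|s'\|$. Then $\Psi=s^T(A\circ A)s'$, which is symmetric in $s,s'$. A union bound and (10) give $\|A\circ A-\mathbb E(A\circ A)\|\lesssim\alpha L$.

The law of $A$ is invariant under all orthogonal conjugations. So $\mathbb E(A\circ A)=c_1I+c_2ee^T$, where $c_1=\mathbb EA_{11}^2-\mathbb EA_{12}^2=\bar A^2+\tilde O(\alpha L)$ by (i). This proves the first claim. For the second, take $s=e_i$, $D=B$ and $t=\ell$. Here $\mathbb E\Psi=0$, because $B$ has zero diagonal and conjugation by sign matrices gives $\mathbb EA_{ij}A_{ki}=0$ for $j\ne k$.

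(iii) Let $D$ be symmetric and traceless. Diagonalizing $D$, we find

$$\mathbb E\|A^{1/2}DA^{1/2}\|_F^2=c_1\|D\|_F^2\le3\bar A^2\|D\|_F^2 .$$

The norm is a $2L\|D\|$-Lipschitz function of $U$. Apply Lemma 2.3 to $D=B$ with $t=\ell$, and to $D=\operatorname{Diag}(Js)$ with $t=\ell\|s\|$ for every sign vector $s$. Then use (10) and $w=Jw$.

(iv) For a unit vector $x$, the function $\|A^{1/2}x\|$ is $\sqrt L$-Lipschitz and has mean at most $\bar A^{1/2}$. The unit spheres of the $j$-dimensional coordinate subspaces have $\frac12$-nets with at most $(5n)^j$ points in total. Lemma 2.3 with $t=\ell\sqrt j$ therefore gives $\|A^{1/2}PA^{1/2}\|\lesssim\bar A+Lj/n$ for all coordinate projectors $P$ of rank $j$, and all $j$. Finally, $|D_w|$ is the integral over $0<t<\|w\|_\infty$ of the projector onto the coordinates with $|w_i|>t$. $\square$

For $\eta\in\mathcal I$, let $\Gamma$ be the positively oriented boundary of the rectangle $a\le\operatorname{Re}z\le2+\eta$, $|\operatorname{Im}z|\le\eta$. For $z\in\Gamma$ put $R=R(z)=(W-z)^{-1}$ and

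$$d=|z-a|,\qquad\psi=\Big(\frac{\sqrt\eta}{nd}\Big)^{1/2},\qquad\omega=\zeta+\frac\varepsilon d,\qquad\chi=\zeta^2+\frac{\varepsilon\sqrt\eta}d .$$

Note that $\psi\lesssim\varepsilon$ when $d\ge\varepsilon$. With $R_1=R(a+\mathrm i\eta)$, we also put

$$A_\eta=\eta\,|R(a+\mathrm i\varepsilon)|\,|R_1|+\sqrt\eta\,|R_1|.$$

**Lemma 4.3** *There is an event $\mathcal E$ of probability at least $1-2n^{-2}$ on which $\|\operatorname{diag}W\|_\infty\lesssim n^{-1/2}$, the conclusions of Lemma 2.2 hold, and the following are true. They hold for all $\eta\in\mathcal I$, all $z,z'\in\Gamma$ at distance at least $\varepsilon$ from $a$, all $D\in\mathcal D$, all matrices $Y$ and all $i$.*

(a) *$|R_{ii}-m|\lesssim\psi$, $\ |R|_{ii}\lesssim1$, $\ (A_\eta)_{ii}\lesssim\sqrt\eta$, and $|((W-aI)_+)_{ii}-f|\lesssim\delta\varepsilon\eta^{5/2}$.*

(b) *$\big\||R(z)|^{1/2}D|R(z')|^{1/2}\big\|^2\lesssim\omega(z)\omega(z')$.*

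(c) *$\big\||R|^{1/2}D|R|^{1/2}\big\|_F\lesssim\sqrt n\,\varepsilon$ and $\|J\operatorname{diag}(|R|^{1/2}Y|R|^{1/2})\|\lesssim\|Y\|_F$. With $A_\eta$ in place of $|R|$, both bounds hold with an extra factor $\sqrt\eta$ on the right.*

(d) *The vector $x=\operatorname{diag}(RDR)-m^2\operatorname{diag}D$ satisfies $\|Jx\|_r\lesssim\varepsilon\omega$ and $\|x\|_\infty\lesssim\chi$.*

(e) *$\big\||R|^{1/2}DRe_i\big\|^2\lesssim\chi$.*

*Proof.* The bound on $\operatorname{diag}W$ is a Gaussian tail estimate. Condition on eigenvalues that satisfy Lemma 2.2. For $\lambda\le2+\eta/2$ and $z\in\Gamma$ we have $|\lambda-z|\ge c(|\lambda-a|+d)$. The density of $\rho$ is at most $K(\eta+|\lambda-a|)^{1/2}$. Integrating, we obtain the following bounds for the parameters of Lemma 4.2.

| $A$ | $\bar A$ | $\alpha$ | $L$ |
|---|---|---|---|
| $R$ | $m+\tilde O(\psi)$ | $\lesssim\psi$ | $\lesssim1/d$ |
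| $\lvert R\rvert$ | $\lesssim1$ | | $\lesssim1/d$ |
| $A_\eta$ | $\lesssim\sqrt\eta$ | | $\lesssim1/\varepsilon$ |
| $(W-aI)_+$ | $f+\tilde O(\eta/n)$ | $\lesssim\eta^{7/4}n^{-1/2}$ | |

Apply Lemma 4.2 to these matrices for $(\eta,z)$ in a grid of mesh $n^{-20}$. Between neighbouring grid points the matrices change by $O(n^{-18})$, so the estimates extend to all $(\eta,z)$.

Part (a) follows from (i), (iv) and (9). Part (b) follows from (iv) and $\|B\|\le\varepsilon$. Part (c) follows from (iii) and duality, since $1/(\varepsilon\sqrt n)\lesssim\sqrt\eta$. The first bound in (d) follows from (ii).

For the remaining claims, take $w\perp e$ with $N(w)\le2$. By (i),

$$|(RD_wR)_{ii}-m^2w_i|\lesssim\psi\zeta+\psi^2\|w\|_1\lesssim\chi,\qquad|(RBR)_{ii}|\lesssim\varepsilon n\psi^2\le\chi .$$

This completes (d). Also by (i), $DRe_i$ is the sum of $\tilde O(\zeta)e_i$ and a vector of norm $\lesssim\sqrt n\,\psi\varepsilon$. So the left side of (e) is $\lesssim\zeta^2+n\psi^2\varepsilon^2/d\le\chi$. $\square$

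From now on we work on $\mathcal E$. Write $\hat D=|R|^{1/2}D|R|^{1/2}$. By (b), we can fix $u=\varphi^K\varepsilon$ so that $\|\hat D\|\le\frac12$ for all $D\in\mathcal D$ whenever $d\ge u$. Note that $u=o(\eta)$.

We have $W-z=|R|^{-1/2}\Theta|R|^{-1/2}$ with $\Theta$ unitary. So for $H\in\mathcal D$ and $d\ge u$,

$$R_H:=(W+H-z)^{-1}=|R|^{1/2}T|R|^{1/2},\qquad T=(\Theta+\hat H)^{-1}, \tag{11}$$

where $\|T\|\le2$ and $\|T-\Theta^{-1}\|\lesssim\omega$. At $z=2+\eta$ we have $\Theta=-I$, which shows that $W+H\prec(2+\eta)I$.

**Lemma 4.4** *For $H,D\in\mathcal D$ and $z\in\Gamma$ with $d\ge u$, the vectors*

$$\operatorname{diag}(R_H-R)+m^2\operatorname{diag}H\quad\text{and}\quad\operatorname{diag}(R_HDR_H)-m^2\operatorname{diag}D$$

*satisfy the two bounds of Lemma 4.3(d).*

*Proof.* By (d), it suffices to bound the diagonals of

$$R_H-R+RHR=RHR_HHR,$$

$$R_HDR_H-RDR=RHR_HDR_HHR-RDR_HHR-RHR_HDR.$$

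These matrices equal $|R|^{1/2}Y|R|^{1/2}$ with $Y=\Theta^{-1}\hat HT\hat H\Theta^{-1}$ and $Y=T\hat DT-\Theta^{-1}\hat D\Theta^{-1}$, respectively. In both cases $\|Y\|_F\lesssim\omega\sqrt n\,\varepsilon$, and (c) gives the first bound.

Each term on the right sides has the form $RD_1|R|^{1/2}Y'|R|^{1/2}D_2R$, with $D_1,D_2\in\mathcal D$ and $\|Y'\|\le2$. Since $R=R^T$, part (e) gives the second bound. $\square$

This expansion does not control eigenvalues of $W+H$ within distance $u$ of $a$, which is where $F$ is nonsmooth. For them we use the next lemma.

**Lemma 4.5** *Let $H\in\mathcal D$, $C=W+H-aI$, $S=(C^2+u^2I)^{-1/2}$ and $R_0=R(a+\mathrm iu)$. Then $S\lesssim|R_0|$ and $uS^2\lesssim A_\eta$.*

*Proof.* For $t\ge u$ we have $|R(a+\mathrm it)|\preceq|R_0|$, so (11) holds at $a+\mathrm it$ with $\|T\|\le2$. Its imaginary part gives $t(C^2+t^2I)^{-1}\preceq2|R_0|$. Since $\|C\|\le5$,

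$$S\preceq K\int_u^{10}(C^2+t^2I)^{-1}dt\lesssim|R_0|.$$

At $z=a+\mathrm iu$, (11) gives $\sqrt uR_H=|R_0|^{1/2}Y$ with $\|Y\|\le2$. The resolvent identities yield

$$\sqrt uR_H=\sqrt uR_0-R_1H|R_0|^{1/2}Y-\mathrm i(u-\eta)R_1R_0H|R_0|^{1/2}Y=:X_1+X_2+X_3 .$$

We have $X_1X_1^*=u|R_0|^2\preceq\eta|R_0||R_1|$. By (b) and (9),

$$X_2X_2^*\lesssim(\zeta+\varepsilon/\eta)|R_1|\lesssim\sqrt\eta\,|R_1|.$$

Finally, $X_3X_3^*\preceq\eta^2|R_1|^2|R_0|\preceq\eta|R_1||R_0|$. The claim follows from $uS^2\preceq3\sum_jX_jX_j^*$ and $|R_0|\preceq|R(a+\mathrm i\varepsilon)|$. $\square$

If $0\preceq M\lesssim A$, then $M^{1/2}=A^{1/2}Y$ with $\|Y\|\lesssim1$. So the bounds in Lemma 4.3(a)–(c) for $|R_0|$ and $A_\eta$ also hold for $S$ and $uS^2$, respectively.

### 4.3 The Newton matrix

**Proposition 4.6** *Let $\eta\in\mathcal I$, $H,D\in\mathcal D$ and $C=W+H-aI$. On $\mathcal E$, if $C$ is nonsingular, then*

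$$\operatorname{diag}\Omega_C(I)=pe+q\operatorname{diag}H+\tilde O_N(\delta\eta^{3/2}), \tag{12}$$

$$\operatorname{diag}\Omega_C(D)=v\operatorname{diag}D+\tilde O_N(\delta\eta^{5/2}). \tag{13}$$

*Whether or not $C$ is singular,*

$$\operatorname{diag}C_+=fe+v\operatorname{diag}H+\tilde O_N(\delta\eta^{5/2}). \tag{14}$$

*Proof.* Let $\nu$ be the measure $-dz/(2\pi\mathrm i)$ on $\Gamma\cap\{d\ge u\}$. Let $\mu$ be $\nu$ plus point masses $u/(2\pi)$ at $a\pm\mathrm iu$. For $\lambda<2+\eta$ and $s=\lambda-a\ne0$, Cauchy's formula gives

$$\mathbf 1_{s>0}=\int\frac{d\mu(z)}{\lambda-z}+r(s),\qquad s_+=\int\frac{(z-a)\,d\nu(z)}{\lambda-z}+g(s), \tag{15}$$

where

$$g(s)=\frac1{2\pi}\int_{-u}^u\frac{\mathrm it\,dt}{s-\mathrm it}=\frac{s\arctan(u/s)-u}\pi,$$

$$r(s)=g'(s)=\frac1\pi\Big(\arctan\frac us-\frac{us}{s^2+u^2}\Big).$$

We have $|r(s)|\le Ku^3|s-\mathrm iu|^{-3}$ and $|g(s)|\le Ku^3|s-\mathrm iu|^{-2}$. Integrating (15) against $d\rho$ and $\lambda\,d\rho$, and using (7), we get

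$$\int m\,d\mu=p+O(u\sqrt\eta),\qquad-\int m^2d\mu=q+O(u\sqrt\eta),$$

$$-\int(z-a)m^2d\nu=v+O(u^2\sqrt\eta).$$

The integrals of $1$, $d^{-1/2}$ and $d^{-1}$ against $|\mu|$ are $\lesssim\eta$, $\sqrt\eta$ and $1$, respectively. Hence, by (9),

$$\int(\psi+\varepsilon\omega)\,d|\mu|\lesssim\eta^{3/4}n^{-1/2}+\varepsilon\zeta\eta+\varepsilon^2\lesssim\delta\varepsilon\eta^{3/2},$$

$$\int\chi\,d|\mu|\lesssim\zeta^2\eta+\varepsilon\sqrt\eta\lesssim\delta\zeta\eta^{3/2}.$$

Now apply (15) to $W+H$, and differentiate the second identity in the direction $D$:

$$\Omega_C(I)=\int R_H\,d\mu+r(C),\qquad\Omega_C(D)=-\int(z-a)R_HDR_H\,d\nu+M .$$

Here $M$ is the derivative of $g(C)$ in that direction. By Lemmas 4.3(a) and 4.4, the estimates above, and $|z-a|\le3\eta$, the diagonals of the two integrals have the forms (12) and (13). It remains to bound the diagonals of $r(C)$ and $M$.

Write $r(C)=(uS^2)^{1/2}Y(uS^2)^{1/2}$, where $Y$ is a function of $C$ with $|Y|\preceq Ku^2S$. Then $\|Y\|\lesssim\varepsilon$ and $\|Y\|_F^2\le Ku^3\operatorname{tr}(uS^2)\lesssim\varepsilon^3n\sqrt\eta$. By Lemma 4.5 and (9),

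$$\|\operatorname{diag}r(C)\|_\infty\lesssim\varepsilon\sqrt\eta\lesssim\delta\zeta\eta^{3/2},\qquad\|J\operatorname{diag}r(C)\|_r\lesssim\varepsilon^{3/2}\eta^{3/4}\lesssim\delta\varepsilon\eta^{3/2}.$$

This proves (12).

Let $Q$ be the spectral projector of $C$ for $[-u,u]$. Then $Q\preceq2u^2S^2\lesssim\varepsilon A_\eta$. The divided differences of $g$ are bounded, so

$$\|QMQ\|_F\le K\|QDQ\|_F\lesssim\varepsilon^2\sqrt{n\eta}.$$

By Lemma 4.3(a) and (c),

$$\|\operatorname{diag}(QMQ)\|_\infty\lesssim\varepsilon^3\eta\sqrt n=\eta n^{-1/2},\qquad\|J\operatorname{diag}(QMQ)\|_r\lesssim\varepsilon^3 .$$

For the remainder $M-QMQ=(I-Q)M+QM(I-Q)$ we use

$$M=-\frac1{2\pi}\int_{-u}^u\mathrm it\,(C-\mathrm it)^{-1}D\,(C-\mathrm it)^{-1}dt .$$

In each of the two terms, one resolvent carries the factor $I-Q$ and satisfies $|C-\mathrm it|^{-1}(I-Q)\preceq\sqrt2S$. The other satisfies $|t|\,|C-\mathrm it|^{-1}\preceq uS$. Therefore $M-QMQ=S^{1/2}YS^{1/2}$, where the norm of $Y$ is at most $Ku^2$ times that of $S^{1/2}DS^{1/2}$, in both the spectral and the Frobenius norm. By Lemma 4.5,

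$$\|\operatorname{diag}(M-QMQ)\|_\infty\lesssim\varepsilon^2,\qquad\|J\operatorname{diag}(M-QMQ)\|_r\lesssim\varepsilon^3 .$$

By (9), $\varepsilon^2+\eta n^{-1/2}\lesssim\delta\zeta\eta^{5/2}$. This proves (13).

For $H=0$, (14) is part of Lemma 4.3(a). If $C$ is nonsingular, then $W+tH-aI$ is singular for only finitely many $t$. Integrating (13) with $D=H$ over $0\le t\le1$ gives (14). The singular case follows by continuity in $\eta$. $\square$

For $y\in\mathbb R^n$ put $\eta=\bar y+2$ and $h=Jy$, so that $C(y)=W+(B+\operatorname{Diag}h)-aI$. Write a direction as $\Delta=\tau\eta e+w$ with $w\perp e$. Suppose that $\eta\in\mathcal I$ and $N(h)\le1$. Taking limits and convex combinations in Proposition 4.6 gives, for every $V\in\partial F(y)$,

$$\begin{aligned}F(y)&=fe+vh+\tilde O_N(\delta\eta^{5/2}),\\ V\Delta&=\tau\eta\,(pe+qh)+vw+(|\tau|+N(w))\,\tilde O_N(\delta\eta^{5/2}).\end{aligned} \tag{16}$$

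If moreover $N(h)\lesssim\delta$, then by (8),

$$N\big((V-\bar V_\eta)\Delta\big)\lesssim\delta\,N(\bar V_\eta\Delta),\qquad\text{where }\bar V_\eta=p\,ee^T/n+vJ. \tag{17}$$

### 4.4 Convergence

**Lemma 4.7** *On $\mathcal E$, suppose that $\eta_*/2\le\eta<7/2$ and $N(h)\le1$. Then every $V\in\partial F(y)$ is positive definite, and the next iterate satisfies*

$$\eta^+=\eta-\frac{f-\beta}p+\tilde O(\delta\eta),\qquad N(h^+)\le(1+K\eta)\Big|1-\frac\beta f\Big|N(h)+\tilde O(\delta).$$

*Proof.* By (16), $F(y)>0$. So $V\succ0$ by Lemma 3.1. Split the equation $F(y)+V\Delta=\beta e$ into its parts along $e$ and orthogonal to $e$. This gives

$$|f-\beta+\tau\eta p|+N\big(v(h+w)+\tau\eta qh\big)\lesssim\delta\eta^{5/2}(1+|\tau|+N(w)).$$

Since $\beta=O(\eta^{5/2})$, (8) implies $|\tau|+N(w)=O(1)$. Hence

$$\tau\eta=-(f-\beta)/p+\tilde O(\delta\eta),\qquad h^+=h+w=-(\tau\eta q/v)h+\tilde O_N(\delta).$$

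The last inequality in (8) finishes the proof. $\square$

Let $\eta_k$ and $h^k$ correspond to $y^k$, and put $x_k=\eta_k/\eta_*-1$.

**Lemma 4.8** *On $\mathcal E$ the iteration is well defined. For all $k$ we have $N(h^k)\lesssim\delta$ and $\eta_*/2\le\eta_{k+1}\le(1+\tilde O(\delta))\eta_k<7/2$. Moreover, $x_k\ge n^{-1/200}$ for $k\le k_*-K$, and $|x_k|\lesssim\delta$ for $k\ge k_*+K$.*

*Proof.* Let $\Phi$ be the map $\eta\mapsto\eta-(f-\beta)/p$, written in the variable $x=\eta/\eta_*-1$. For $x\ge-\frac12$,

$$\Phi(x)=\frac1{\eta_*p(\eta)}\int_{\eta_*}^\eta(t-\eta_*)p'(t)\,dt\asymp\frac{x^2}{1+x}.$$

For $x\ge0$ we also have $\Phi(x)\le(1-c)x$, because $f-\beta\ge\frac12(\eta-\eta_*)p(\eta/2)$.

Initially $\eta_0=2+\xi\beta+o(1)\le3+o(1)$, $x_0\ge c$ and $N(h^0)\lesssim n^{-1/6}$. We argue by induction, assuming $N(h^k)\le1$ at all earlier steps. Lemma 4.7 gives

$$|x_{k+1}-\Phi(x_k)|\le\delta'(1+x_k)\quad\text{for some }\delta'\lesssim\delta.$$

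So $-2\delta'\le x_{k+1}\le\max\{(1-c)x_k,K\delta'\}$. This gives the stated bounds on $\eta_{k+1}$, and keeps $\eta_k\le3+o(1)$.

Let $k_1$ be the first index with $x_k\le1$. For $k<k_1$ the ratio $\eta_{k+1}/\eta_k$ lies in $[c,1-c]$, and by (8),

$$\log(\eta_{k+1}/\eta_k)=\log\tfrac35+O\big(\eta_k+(\eta_*/\eta_k)^{5/2}+\delta'\big).$$

The first two error terms are dominated by geometric series, and $k_1=O(\log n)$. So the errors sum to $O(1)$. Since $\eta_{k_1}\asymp\beta^{2/5}$,

$$k_1=\tfrac25\log_{5/3}(1/\beta)+O(1).$$

The lower bound on $\Phi$, or on $x_0$ if $k_1=0$, gives $x_{k_1}\ge c$.

For $k\ge k_1$,

$$cx_k^2-2\delta'\le x_{k+1}\le\min\{Kx_k^2,(1-c)|x_k|\}+2\delta'.$$

Thus $x_k$ falls below any prescribed constant in $O(1)$ steps. Also $x_{k+1}\asymp x_k^2$ as long as $x_k\ge n^{-1/200}$. So $x_k$ first falls below $n^{-1/200}$ at step $k_1+\log_2\log n+O(1)$. After $O(1)$ further steps, $|x_k|\le K\delta'$, and this persists.

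It remains to close the induction. The factor multiplying $N(h^k)$ in Lemma 4.7 is at most $1+K\eta_k$ for $k<k_1$, and $\sum_{k<k_1}\eta_k=O(1)$. For $k\ge k_1$ the factor is at most $K|x_k|$, hence at most $\frac12$ from step $k_1+O(1)$ on. Therefore $N(h^k)\lesssim(k_1+1)\delta\lesssim\delta$, which is less than $1$. $\square$

**Lemma 4.9** *On $\mathcal E$, the solution $y^*$ satisfies $|\eta/\eta_*-1|+N(h)\lesssim\delta$, and $\|y^k-y^*\|\le n^{-7}$ for $k\ge k_*+K$.*

*Proof.* From step $k_*+K$ on, the iterates lie in a compact convex set

$$\mathcal N=\{y:\ |\eta/\eta_*-1|+N(h)\le\varphi^K\delta\}.$$

On $\mathcal N$, (17) holds with the fixed matrix $\bar V_{\eta_*}$. So it also holds for the matrices $\hat V$ in (6).

Let $r^k=F(y^k)-\beta e$, and let $\Delta^k$ be the Newton step. Then $r^k=-V_k\Delta^k$ and $r^{k+1}=(\hat V-V_k)\Delta^k$. Hence $N(r^{k+1})\lesssim\delta N(r^k)$, and so $N(r^{k+1})\le n^{-1/70}N(r^k)$.

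It follows that $r^k\to0$, and $y^*\in\mathcal N$ by Theorem 2.1. A second use of (6) and (17) gives

$$\|y^k-y^*\|\le K\sqrt n\,\eta_*^{-5/2}N(r^k)\le KnN(r^k).$$

By (16), $N(r^k)\le1$ on $\mathcal N$. So a bounded number of further steps suffices. $\square$

To apply Proposition 3.3 we need a lower bound on $\gamma$. Since $y^*$ depends on $W$, we use a one-parameter averaging argument in the spirit of Wegner's estimate.

**Lemma 4.10** *With probability at least $1-K/n$, the matrix $C(y^*)$ has no eigenvalue in $(-n^{-5},n^{-5})$.*

*Proof.* For $t\in[1-n^{-2},1]$, let $y(t)$ solve (2) for the data $(W+tB,\ t\beta e)$, and put $C_t=W+tB+\operatorname{Diag}y(t)$. By Theorem 2.1, $y(t)$ is Lipschitz. On the same event $\mathcal E$, Lemmas 4.7–4.9 apply to all these data. So $y(t)$ has $\eta\asymp\eta_*$ and $N(h)\lesssim\delta$.

Suppose that the derivative $\dot y=\tau\eta e+w$ exists at $t$. The mean value theorem and upper semicontinuity show that some generalized Jacobian of $(y,t)\mapsto\operatorname{diag}(W+tB+\operatorname{Diag}y)_+$ maps $(\dot y,1)$ to $\beta e$. By (12) and (13),

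$$\beta e=\tau\eta(pe+qh)+vw+(1+|\tau|+N(w))\,\tilde O_N(\delta\eta^{5/2}).$$

Thus $c\le\tau\le K$ and $N(w)\le K$. In other words, $\dot C_t=\tau\eta I+KD$ with $D\in\mathcal D$.

Let $x$ be a unit eigenvector of $C_t$ with eigenvalue in $[-u,u]$. By Lemmas 4.5 and 4.3(b),

$$|x^TDx|\le\sqrt2\,u\,\|S^{1/2}DS^{1/2}\|\lesssim\varepsilon .$$

Hence $x^T\dot C_tx\ge c\eta_*$.

Each ordered eigenvalue of $C_t$ is Lipschitz in $t$, and almost everywhere its derivative is $x^T\dot C_tx$ for some corresponding unit eigenvector $x$. It therefore increases at rate at least $c\eta_*$ while it lies in $[-u,u]$. So the set of $t$ for which $C_t$ has an eigenvalue of modulus less than $n^{-5}$ has measure at most $Kn^{-4}/\eta_*\le n^{-3}$.

By Fubini's theorem, there is a deterministic $t$ for which this happens with probability at most $K/n$. The data $(W/t+B,\ \beta e)$ lead to the matrix $C_t/t$, whose eigenvalues are no smaller in modulus. The relative entropy between the laws of $W/t$ and $W$ is $O(n^2(1-t)^2)$. By Pinsker's inequality their total variation distance is $O(1/n)$, and the lemma follows. $\square$

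We can now prove the main result, stated in the original scaling.

**Theorem 4.11** *Suppose that Assumption 4.1 holds, and let $k_*$ be given by (4). There is a constant $K$, depending only on $\sigma_0$, such that with probability at least $1-K/n$ the following hold for every choice of the matrices $V_k\in\partial F(y^k)$.*

(i) *Every $V_k$ is positive definite, and iteration (3) converges Q-quadratically to $y^*$.*

(ii) *$\|y^k-y^*\|\le n^{-2^j}$ for all integers $j\ge0$ and $k\ge k_*+K+j$.*

(iii) *$\|F(y^k)-e\|>1$ for all $k\le k_*-K$.*

*In particular, for every $\mathrm{tol}\in(0,1]$, the first index $k$ with $\|F(y^k)-e\|\le\mathrm{tol}$ satisfies*

$$k_*-K\le k\le\tfrac25\log_{5/3}(\sigma\sqrt n)+\log_2\log(n/\mathrm{tol})+K+2 .$$

*Proof.* By enlarging $K$ we may assume that $n$ is large. Work on the intersection of $\mathcal E$ with the event of Lemma 4.10.

In the scaled problem, $\kappa\le5/\beta$ and $\gamma\ge n^{-5}$. So $12\kappa/\gamma\le n^6$. By Lemma 4.9, the error is at most $n^{-7}$ from step $k_*+K$ on. Proposition 3.3 applies there, and after $j$ more steps the error is at most $n^{-6}n^{-2^j}$. Undoing the scaling multiplies errors by $1/\beta\le n$. Together with Lemmas 4.7 and 4.8, this proves (i) and (ii).

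By (16), the mean of the scaled vector $F(y^k)$ is $f(\eta_k)(1+\tilde O(\delta))$. Since $f$ is convex and $f(0)=0$, we have $f(\eta_k)\ge\beta(1+x_k)$ when $x_k\ge0$. By Lemma 4.8, the unscaled residual therefore has mean at least $\frac12n^{-1/200}$ for $k\le k_*-K$. Its norm is at least $\sqrt n$ times its mean, which proves (iii).

For the last claim, take $j=\lceil\log_2\log(n/\mathrm{tol})-\log_2\log n\rceil$ in (ii), and recall that $F$ is 1-Lipschitz. $\square$

The bound in (ii) also holds for the primal error $\|C(y^k)_+-C(y^*)_+\|_F$, since the projection is nonexpansive.

## 5 Line search and numerical evidence

The same estimates explain why a line search is inactive.

**Corollary 5.1** *Under Assumption 4.1, with probability at least $1-K/n$, the steps $\Delta^k=y^{k+1}-y^k$ of (3) satisfy*

$$\theta(y^{k+1})-\theta(y^k)\le\big(\tfrac12-o(1)\big)\nabla\theta(y^k)^T\Delta^k,$$

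*uniformly in $k$ as $n\to\infty$. Hence, for large $n$, an Armijo rule with a fixed constant below $\frac12$ accepts every unit step.*

*Proof.* The inequality is invariant under scaling, so we work in the scaled problem on $\mathcal E$. By Lemma 4.8, (17) holds on the segment $[y^k,y^{k+1}]$. It bounds the spectral radius of $V\bar V_\eta^{-1}-I$ by $o(1)$. Since $V$ is symmetric,

$$(1-o(1))\bar V_\eta\preceq V\preceq(1+o(1))\bar V_\eta .$$

On the segment, $\eta\le(1+o(1))\eta_k$. The functions $p$ and $v$ are increasing, with logarithmic derivatives $O(1/\eta)$. So $V\preceq(1+o(1))V_k$ there. Integrating (6) along the segment gives

$$\theta(y^{k+1})-\theta(y^k)\le\nabla\theta(y^k)^T\Delta^k+\big(\tfrac12+o(1)\big)(\Delta^k)^TV_k\Delta^k .$$

Since $V_k\Delta^k=-\nabla\theta(y^k)$, the claim follows. $\square$

**Remark 5.2** We have run no new experiments, but the scalar recursion can be compared with Table 2 of [17]. In the variable $a$ it reads $a^+=(q-\beta)/p$. For $n=1000$, $\sigma^2=1/3$ and $\xi=1$ it gives approximately

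$$a=-0.055,\quad0.713,\quad1.048,\quad1.137,\quad1.144,\ \ldots$$

The predicted residual $\sqrt n\,(f/\beta-1)$ is about $3\times10^{-3}$ after four steps and about $10^{-7}$ after five. With tolerance $10^{-5}$, the table reports five steps, no backtracking, and a final residual of $3.3\times10^{-8}$. The entries in that experiment are uniform, so this is a consistency check and not an instance of Theorem 4.11.

**Remark 5.3** The constants in Section 4 have not been optimized, and the proof needs $n$ far larger than in Remark 5.2. It also assumes that the Newton equations are solved exactly. The truncated conjugate gradient solves and the safeguard test of [17] are not covered.

## 6 Conclusion

For Gaussian data satisfying Assumption 4.1, the quadratic convergence theorem of Qi and Sun holds with high probability from the standard starting point, without a line search. The number of steps needed for a fixed tolerance is given by (4), up to an additive constant. For arbitrary data the theorem holds on the explicit ball of Proposition 3.3, and Proposition 3.4 shows that it cannot always be extended to the standard starting point.

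The proof uses the orthogonal invariance of the noise and the smallness of the mean. Non-Gaussian entries and means with large factor components remain open.
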